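\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\g}{\mathfrak g}

\begin{document}

\title{Reciprocity and the Number of Environmental Drivers Decide When Periodic Forcing Rescues Large Random Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can a periodic environment stabilize a large community whose average interaction matrix is unstable? We answer this question for a linear model with $m$ environmental drivers, each acting through its own matrix with a periodic signal of zero mean. All matrices are independent, with centered sub-Gaussian entries and a common reciprocal correlation $\tau\in(-1,1)$. The signals may be arbitrarily strong and fast, but cannot depend on the realized matrices or on the number of species. Stability means exponential decay with constants uniform in that number. We prove that forcing can lower the May--Allesina--Tang threshold exactly when $\tau<0$, or when $\tau>0$ and $m\ge2$. For $\tau<0$, one fast sinusoid suffices. For every $\tau\ne0$, finitely many drivers can remove the threshold altogether: with suitable signals, any positive self-regulation stabilizes interactions of any given strength. The least such number of drivers satisfies $\tau^{-2}-1\le m_c\le\lceil40\tau^{-2}\rceil$, and $\tau^2m_c\to1$ as $\tau\to0$.
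\end{abstract}

\maketitle

\section{Introduction}

Species-rich communities persist in nature, although the simplest theory predicts that they should not. May showed that a large randomly assembled community is unstable once its interactions outweigh self-regulation \cite{May}. Allesina and Tang added the correlation $\tau$ between the effects that two species have on each other \cite{AT,Sommers}. With interaction strength $\sigma$ and connectance $C$, the self-regulation $d$ must satisfy
\begin{equation}
d>(1+\tau)\sigma\sqrt C. \label{eq:may}
\end{equation}

This criterion describes a constant environment. Nag Chowdhury \cite{NC} recently added a sinusoidal modulation by a second random matrix. An adiabatic approximation and simulations indicate that slow forcing is destabilizing and that fast forcing produces a rescue effect. The high-frequency expansion given there shows a return to the unforced growth rate, but does not decide whether one can go below it. Ferraro \emph{et al.} \cite{Ferraro} found that randomly fluctuating interactions can be stable when every instantaneous matrix is unstable. In their model the time-averaged matrix is stable. Both works lead to the same question: \emph{can environmental variation stabilize a large community that would be unstable without it?}

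In fixed dimension, control theory gives a generous answer. Linear systems with negative trace can be stabilized by suitable vibrations, noise or rotations \cite{Meerkov,ACW,CDI}. There, however, the controller designs the matrices through which the input acts. An environment acts through couplings as disordered as the community itself, and its rhythm is not adapted to them. We know of no earlier result that decides what such forcing can achieve as the number of species grows.

In this study we settle the question for stability that is uniform in community size, with no restriction on the amplitude or frequency of the forcing. Without reciprocal correlation, no periodic forcing improves on Eq.~\eqref{eq:may}. With negative correlation one driver can do so, and with positive correlation two are necessary and sufficient. For any nonzero correlation, enough drivers bring the critical self-regulation arbitrarily close to zero. The number required is asymptotic to $1/\tau^2$ as $\tau\to0$.

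\section{Mathematical Model}

\subsection{Theoretical Framework}

A small perturbation $x(t)\in\mathbb R^S$ of a community of $S$ species obeys
\begin{equation}
\dot x=\Big[-dI+B+\sum_{j=1}^m f_j(t)H_j\Big]x. \label{eq:model}
\end{equation}
Here $B$ contains the baseline interactions and $H_j$ their response to the $j$th driver. A \emph{forcing} is a continuous periodic function $f:\mathbb R\to\mathbb R^m$ of mean zero. It is deterministic and does not depend on $S$. The time-averaged matrix is thus always $-dI+B$. Reference~\cite{NC} treats $m=1$ and $f=\varepsilon\cos\omega t$.

\subsection{Interaction Architectures}

The matrices $B,H_1,\dots,H_m$ are independent and identically distributed, with zero diagonal. The pairs $(B_{ij},B_{ji})$, $i<j$, are independent copies of $\sigma\sqrt{C/S}\,(\xi,\xi')$. The real variables $\xi,\xi'$ have a fixed law and are centered and sub-Gaussian, with
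\[
\mathbb E\xi^2=\mathbb E\xi'^2=1,\qquad \mathbb E\xi\xi'=\tau\in(-1,1).
\]
This includes the random, predator-prey and competition-mutualism ensembles of Ref.~\cite{NC} at fixed connectance. They have $\tau=0$, $-2/\pi$ and $2/\pi$, respectively. We choose the unit of time so that $\sigma\sqrt C=1$.

\subsection{Stability Criterion and Main Results}

We call the model \emph{uniformly stable} if there are $K,c>0$ such that, with probability tending to one as $S\to\infty$, every solution satisfies
\[
\|x(t)\|\le Ke^{-c(t-s)}\|x(s)\|\qquad\text{for all }t\ge s.
\]
The maximal Lyapunov exponent $\Lambda$ is then at most $-c$.

\begin{theorem}\label{T1}
For every forcing $f$ there is a number $\lambda=\lambda(\tau,f)\ge0$ such that the model is uniformly stable if and only if $d>\lambda$. In that case any rate $c<d-\lambda$ is allowed. For every $d$, if $x(0)$ is an independent uniformly random unit vector, then
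\begin{equation}
\lim_{t\to\infty}\lim_{S\to\infty}t^{-1}\ln\|x(t)\|=\lambda-d, \label{eq:typ}
\end{equation}
with the inner limit in probability. Without forcing, $\lambda=1+\tau$.
\end{theorem}

The best threshold attainable with $m\ge1$ drivers is
\[
\lambda_*(m,\tau)=\inf_f\lambda(\tau,f).
\]
It is nonincreasing in $m$. We speak of \emph{rescue} if $\lambda_*<1+\tau$ and of \emph{complete rescue} if $\lambda_*=0$.

\begin{theorem}\label{T2}
Rescue is possible if and only if $\tau<0$, or $\tau>0$ and $m\ge2$. Moreover, for fixed $\tau$ and $\varepsilon$, as $\omega\to\infty$,
\begin{equation}
\lambda(\tau,\varepsilon\cos\omega t)\le(1+\tau)\Big(1+\frac{\tau\varepsilon^2}{2\omega^2}\Big)+O(\omega^{-3}). \label{eq:sin}
\end{equation}
Thus for $\tau<0$ a sinusoid of any nonzero amplitude achieves rescue at all sufficiently high frequencies.
\end{theorem}

\begin{theorem}\label{T3}
Let $m_c(\tau)$ be the least $m$ with $\lambda_*(m,\tau)=0$.
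\begin{enumerate}
\item[(a)] If $(m+1)\tau^2<1$, then
\begin{equation}
\lambda_*(m,\tau)\ge(1+\tau)\sqrt{\frac{1-(m+1)\tau^2}{1-\tau^2}}>0. \label{eq:floor}
\end{equation}
\item[(b)] If $m\tau^2\ge40$, then $\lambda_*(m,\tau)=0$.
\item[(c)] As $\tau\to0$ from either side, $\tau^2m_c(\tau)\to1$.
\end{enumerate}
\end{theorem}

The interaction matrices have zero trace, so $\Lambda\ge-d$ under any forcing. Complete rescue means that a single waveform brings $\Lambda$ as close to this bound as we wish, with probability tending to one.

\section{Analytical Description of the Large-System Limit}

\subsection{Fock-Space Representation}

We use the standard model of free probability \cite{VDN}. Related large-matrix limits of propagators over finite times appear in Ref.~\cite{CT}.

Let $\F$ be the Hilbert space with orthonormal basis $e_w$, indexed by finite words in the letters $0,1,\dots,m$. Let $\Omega$ be the vector of the empty word, and put
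\[
\ell_je_w=e_{jw},\qquad a_j=\ell_j+\tau\ell_j^*,\qquad \varphi(A)=\langle\Omega,A\Omega\rangle.
\]
The operator $a_0$ will represent $B$, and $a_j$ will represent $H_j$.

To represent transposes as well, enlarge the alphabet by letters $0',\dots,m'$ and set
\[
\bar\ell_j=\tau\ell_j+\sqrt{1-\tau^2}\,\ell_{j'},\qquad c_j=\ell_j+\bar\ell_j^{\,*}.
\]
The real and imaginary parts of the $c_j$ are free semicircular elements of variances $(1\pm\tau)/2$. Each $c_j$ leaves $\F$ invariant and restricts there to $a_j$.

Define polynomials by $P_{-1}=0$, $P_0=1$ and $P_{k+1}(z)=zP_k(z)-\tau P_{k-1}(z)$. For a word with maximal runs $w=j_1^{k_1}\cdots j_r^{k_r}$, its Wick polynomial in noncommuting variables is $W_w(z)=P_{k_1}(z_{j_1})\cdots P_{k_r}(z_{j_r})$. These polynomials form a basis, and induction gives
\begin{gather}
W_{uj}W_{kv}=W_{ujkv}+\tau\delta_{jk}W_uW_v, \label{eq:prod}\\
W_w(c)=\sum_{k=0}^n\ell_{w_1}\cdots\ell_{w_k}\bar\ell_{w_{k+1}}^{\,*}\cdots\bar\ell_{w_n}^{\,*},\qquad n=|w|. \label{eq:wick}
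\end{gather}
We call the last term of Eq.~\eqref{eq:prod} a contraction. For $W_w(a)$, replace $\bar\ell_j^{\,*}$ by $\tau\ell_j^*$ in Eq.~\eqref{eq:wick}. In both cases $W_w\Omega=e_w$.

If $(V_\alpha)$ and $(V'_\beta)$ are two families of isometries, each with orthogonal ranges, then $\|\sum x_{\alpha\beta}V_\alpha V_\beta'^*\|\le\|x\|_2$. Applying this to each $k$ in Eq.~\eqref{eq:wick} gives the Haagerup--Bo\.zejko inequalities \cite{Haagerup,Bozejko}. With $\beta_n=\sum_{k=0}^n|\tau|^k$, and sums over $|w|=n$ and $|w'|=n'$, they read
\begin{equation}
\begin{gathered}
\Big\|\sum x_wW_w(c)\Big\|\le(n+1)\|x\|_2,\qquad
\Big\|\sum x_wW_w(a)\Big\|\le\beta_n\|x\|_2,\\
\Big\|\sum x_{ww'}W_w(a)\otimes W_{w'}(a)\Big\|\le\beta_n\beta_{n'}\|x\|_2.
\end{gathered}\label{eq:haag}
\end{equation}

\subsection{Critical Self-Regulation}

Our one input from random matrix theory is the following. For each noncommutative polynomial $p$, let $p_S$ be its value at $B,H_1,\dots,H_m$ and their transposes. Then, in probability,
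\begin{equation}
S^{-1}\operatorname{Tr}p_S\to\varphi(p(c,c^*)),\qquad \|p_S\|\le\|p(c,c^*)\|+o(1). \label{eq:strong}
\end{equation}
For Gaussian entries, the Hermitian and anti-Hermitian parts are independent, and this is Theorem~2.10 of Ref.~\cite{BBvH}. For other entries, the limit of the trace depends only on covariances, by the usual moment method.

For the norm, the linearization argument of Ref.~\cite{HT} reduces the claim to the following one. Every self-adjoint linear pencil in these parts, with fixed matrix coefficients, has its spectrum within $o(1)$ of that of the free pencil. Such a pencil is a constant plus a sum of independent matrices, one for each pair of species. Outside an event of summable probability, all summands have norm at most $S^{-1/5}$. The spectrum universality theorem of Ref.~\cite{BvH}, in its unbounded case, then shows that the Hausdorff distance to the spectrum of the Gaussian pencil tends to zero almost surely.

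Let $u(t)$ solve $\dot u=(c_0+\sum f_jc_j)u$ with $u(0)=1$. Then $\psi(t)=u(t)\Omega$ lies in $\F$ and solves
\begin{equation}
\dot\psi=\Big(a_0+\sum_jf_j(t)a_j\Big)\psi,\qquad\psi(0)=\Omega. \label{eq:psi}
\end{equation}
By periodicity and submultiplicativity, the limit $\lambda=\lim_{t\to\infty}t^{-1}\ln\|u(t)\|$ exists. We claim that also
\begin{equation}
\lambda=\lim_{t\to\infty}t^{-1}\ln\|\psi(t)\|. \label{eq:lam}
\end{equation}
Let $\psi_n$ be the component of $\psi$ on words of length $n$. The $a_j$ are bounded for the norm $\sum2^n\|\psi_n\|$, so $\|\psi_n(t)\|\le2^{-n}e^{Kt}$ for some $K$. We also have $\|\psi(t)\|\ge e^{-Kt}$. The Dyson series gives $u=\sum_w\psi_wW_w(c)$, so Eq.~\eqref{eq:haag} yields $\|u\|\le\sum(n+1)\|\psi_n\|$. Splitting this sum at a large multiple of $1+t$ gives
\[
\|\psi(t)\|\le\|u(t)\|\le K'(1+t)^2\|\psi(t)\|,
\]
which proves Eq.~\eqref{eq:lam}.

\begin{proof}[Proof of Theorem~\ref{T1}]
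Let $U(t)$ be the propagator of Eq.~\eqref{eq:model} at $d=0$, and let $T$ be the period. Its Dyson series converges uniformly when the matrices have bounded norm. Hence Eq.~\eqref{eq:strong} extends to $U(t)$ and $U(t)^{\mathsf T}U(t)$ for each fixed $t$.

Given $\delta>0$, choose $n$ with $\|u(nT)\|<e^{(\lambda+\delta)nT}$. With probability tending to one, $U(nT)$ obeys the same bound and all the matrices have norm at most $3$. Periodicity then gives
\[
\|x(t)\|\le Ke^{(\lambda+\delta-d)(t-s)}\|x(s)\|\qquad(t\ge s),
\]
with $K$ independent of $S$. This proves stability for $d>\lambda$. Since $\det U=1$, it also proves $\lambda\ge0$.

For a random unit vector, $\|U(t)x(0)\|^2-S^{-1}\operatorname{Tr}U(t)^{\mathsf T}U(t)\to0$ in probability. The normalized trace tends to $\|\psi(t)\|^2$. This proves Eq.~\eqref{eq:typ}, which excludes uniform stability for $d\le\lambda$. The unforced value is computed at the end of Sec.~\ref{sec:floor}.
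\end{proof}

For an operator $A$, write $\nu(A)=\sup_{\|\xi\|=1}\operatorname{Re}\langle\xi,A\xi\rangle$. The growth rate of a periodic linear equation is at most the time average of $\nu$ of its generator. For real $v$, the operator $\sum v_j\ell_j$ is $|v|$ times an isometry, so $\nu(\sum v_ja_j)\le(1+\tau)|v|$. Therefore
\begin{equation}
\lambda(\tau,f)\le\frac{1+\tau}{T}\int_0^T\sqrt{1+|f(t)|^2}\,dt. \label{eq:adiab}
\end{equation}
The adiabatic approximation of Ref.~\cite{NC} is thus an upper bound at every frequency.

\section{Obstructions to Rescue}

\subsection{A Mode That Few Drivers Cannot Reach}\label{sec:floor}

We construct a linear observable that grows under $a_0$ and is unaffected by all drivers. At $\tau=0$ it is a familiar joint eigenvector of the backward shifts \cite{DP}.

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
Fix $0\le z<1+\tau$ and define numbers $\chi_w=W_w(z,0,\dots,0)$. If $\chi\in\F$, then Eq.~\eqref{eq:prod} says that
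\[
a_0^*\chi=z\chi,\qquad a_j^*\chi=0\quad(j\ge1).
\]
It follows that $\langle\chi,\psi(t)\rangle=e^{zt}$ for every forcing, so $\lambda\ge z$.

It remains to decide when $\chi$ is square summable. Both roots of $r^2-zr+\tau$ lie in the open unit disc, so $s_0=\sum_{k\ge0}P_k(z)^2$ and $s_1=\sum_{k\ge0}P_k(z)P_{k+1}(z)$ converge. The recursion gives
\[
(1+\tau)s_1=zs_0,\qquad s_0-1=(z^2+\tau^2)s_0-2z\tau s_1.
\]
Solving these equations yields
\[
\sum_{k\ge1}P_k(z)^2=\sum_{k\ge1}q(z)^k,\qquad q(z)=\tau^2+\frac{1-\tau}{1+\tau}z^2.
\]
In $\sum_w\chi_w^2$, sum first over the lengths of the runs. By the last identity, the result is unchanged if each letter $0$ is given weight $q(z)$ and each other letter weight $q(0)=\tau^2$. Thus
\[
\sum_w\chi_w^2=\sum_{n\ge0}\big(q(z)+m\tau^2\big)^n.
\]
This is finite for every $z$ below the right side of Eq.~\eqref{eq:floor}.
\end{proof}

The same argument with no drivers gives $\lambda(\tau,0)\ge1+\tau$, and Eq.~\eqref{eq:adiab} gives equality. At $\tau=0$, Eq.~\eqref{eq:floor} gives $\lambda_*(m,0)=1$ for every $m$.

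\subsection{One Driver and Positive Correlation}\label{sec:one}

Let $m=1$ and $\tau>0$. We show that
\begin{equation}
\|\psi(t)\|\ge\|e^{ta_0}\Omega\|, \label{eq:one}
\end{equation}
which implies $\lambda_*(1,\tau)=1+\tau$.

Cutting each word at its zeros identifies $\F$ with $\bigoplus_{n\ge0}\mathcal K^{\otimes(n+1)}$, where $\mathcal K$ is spanned by the words $1^k$. The operator $a_1$ acts on the first factor, and $\ell_0$ inserts a new first factor $\Omega$. The operator $\ell_0^*$ removes the first factor and multiplies by its $\Omega$ component, and it vanishes when $n=0$.

Expand $\psi(t)$ in powers of $a_0$. The terms are integrals over ordered times of
\[
e^{x_ka_1}a_0\cdots e^{x_1a_1}a_0e^{x_0a_1}\Omega,
\]
where each $x_i$ is the integral of $f$ between consecutive times. Expand each $a_0$ as $\ell_0+\tau\ell_0^*$ and take the component on the word $0^n$. A given sequence of insertions and removals contributes either zero for every $f$, or a power of $\tau$ times a product of factors
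\[
\mu(x)=\varphi(e^{xa_1}),\qquad x\in\mathbb R.
\]
The odd moments of $a_1$ vanish and the even ones are nonnegative, so $\mu(x)\ge1=\mu(0)$. Hence
\[
\langle e_{0^n},\psi(t)\rangle\ge\langle e_{0^n},e^{ta_0}\Omega\rangle\ge0.
\]
The vector $e^{ta_0}\Omega$ has no other components, so Eq.~\eqref{eq:one} follows.

\section{Rescue by Periodic Forcing}

From now on $W_w$ means $W_w(a)$.

\subsection{A Single Fast Sinusoid}

Call an operator \emph{transverse} if it is a finite linear combination of $W_w$ in which every word contains a nonzero letter. Such operators raise the spectral edge only at second order.

\begin{lemma}\label{L:edge}
Let $R$ be transverse, $\alpha\ge1/2$ and $s\in\mathbb R$. Then
\[
\nu(\alpha a_0+sR)\le\alpha(1+\tau)+Ks^2.
\]
The constant $K$ depends only on $\tau$, $m$, and bounds on the degree and coefficients of $R$.
\end{lemma}

\begin{proof}
Let $\xi$ be a unit vector and $E=\|\xi-\ell_0\xi\|^2$. Then $\operatorname{Re}\langle\xi,a_0\xi\rangle=(1+\tau)(1-E/2)$. Let $n$ be the degree of $R$ and $\Pi=1-\ell_0^n\ell_0^{*n}$. We have
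\[
\|\Pi\xi\|=\|\Pi(\xi-\ell_0^n\xi)\|\le n\sqrt E.
\]
In the expansion \eqref{eq:wick} of $R$, each term creates or removes a nonzero letter. It is therefore unchanged when multiplied by $\Pi$ on the left or on the right, respectively. Hence $|\langle\xi,R\xi\rangle|\le K'\sqrt E$. Maximizing over $E$ proves the lemma.
\end{proof}

If $X$ is a polynomial in $a_1,\dots,a_m$ with $\varphi(X)=0$, then Eq.~\eqref{eq:prod} gives
\begin{equation}
[X,[X,a_0]]=2\varphi(X^2)a_0+\text{transverse}. \label{eq:double}
\end{equation}
A double commutator therefore weakens the baseline interactions when $\varphi(X^2)<0$. Note that $\varphi(a_1^2)=\tau$.

To prove Eq.~\eqref{eq:sin}, put $F=(\varepsilon/\omega)\sin\omega t$ and $G=-(\varepsilon/\omega^2)\cos\omega t$. The periodic substitution $\psi=e^{Fa_1}e^{G[a_0,a_1]}\phi$ preserves the growth rate. The generator of the equation for $\phi$ is
\[
a_0+G\,[a_0,[a_0,a_1]]+\tfrac12F^2[a_1,[a_1,a_0]]+O(\omega^{-3})
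\]
in operator norm, uniformly in time. The second term is transverse because it is linear in $a_1$. By Eq.~\eqref{eq:double} and Lemma~\ref{L:edge}, the generator satisfies
\[
\nu\le(1+\tau)(1+\tau F^2)+O(\omega^{-3}).
\]
Averaging over a period proves Eq.~\eqref{eq:sin}.

\subsection{Several Drivers}

Alternating pulses of different drivers produce their commutators. The next lemma uses this together with the averaging idea of vibrational control and dynamical decoupling \cite{Meerkov,VKL}. A \emph{Lie polynomial} is a real linear combination of the variables and their iterated commutators.

\begin{lemma}\label{L:pulse}
Let $X_1,\dots,X_N$ be Lie polynomials in $a_1,\dots,a_m$, and put $\mathcal LA=\sum_\alpha[X_\alpha,[X_\alpha,A]]$. Then
\[
\lambda_*(m,\tau)\le\nu(e^{s\mathcal L}a_0)\qquad\text{for all }s\ge0.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the group generated by the $e^{xa_j}$ with $x\in\mathbb R$ and $j\ge1$. Let $\mathcal C$ be the norm-closed convex hull of $\{V^{-1}a_0V:V\in\mathcal G\}$.

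We first show that $\lambda_*\le\nu(A)$ for $A\in\mathcal C$. By continuity, it suffices to treat a finite convex combination $A=\sum p_iV_i^{-1}a_0V_i$. Given $\delta>0$, choose $h>0$ so small that
\[
\prod_iV_i^{-1}e^{hp_ia_0}V_i=e^{hA}+O(h^2)
\]
has norm less than $e^{h(\nu(A)+\delta)}$. Produce each factor $e^{hp_ia_0}$ by setting $f=0$ for a time $hp_i$. Produce each factor $e^{xa_j}$ of $V_i^{\pm1}$ by a smooth pulse of $f_j$ with integral $x$.

Every pulse is matched by an opposite one, so $f$ has mean zero. As the pulses are compressed in time, the period $T$ tends to $h$, and $u(T)|_\F$ tends in norm to the displayed product. By Eq.~\eqref{eq:lam}, short enough pulses give $\lambda\le T^{-1}\ln\|u(T)|_\F\|<\nu(A)+\delta$.

The set $\mathcal C$ is invariant under conjugation by $\mathcal G$. By the Lie product and commutator formulas, it is then invariant under conjugation by $e^X$ for every Lie polynomial $X$. The average of the $2N$ conjugations by $\exp(\pm\sqrt{2Ns/n}\,X_\alpha)$ equals $1+s\mathcal L/n+O(n^{-2})$. Applying it $n$ times and letting $n\to\infty$ gives $e^{s\mathcal L}a_0\in\mathcal C$.
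\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Sections~\ref{sec:floor} and \ref{sec:one} exclude rescue when $\tau=0$, and when $\tau>0$ and $m=1$. Equation~\eqref{eq:sin} gives it when $\tau<0$. For $\tau>0$ and $m\ge2$, take the single polynomial $X=[a_1,a_2]$. It has $\varphi(X)=0$ and $\varphi(X^2)=-2\tau^2$. Equation~\eqref{eq:double} and Lemmas~\ref{L:edge} and \ref{L:pulse} give
\[
\lambda_*\le(1+\tau)(1-4\tau^2s)+O(s^2),
\]
which is less than $1+\tau$ for small $s>0$.
\end{proof}

\subsection{Complete Rescue}

We now average the baseline interactions away entirely. This resembles Powers' averaging argument for free groups \cite{Powers}, but our conjugations are not unitary and can greatly increase norms.

\begin{lemma}\label{L:total}
Suppose that Lie polynomials $X_\alpha$ in $a_1,\dots,a_m$ satisfy
\begin{equation}
\nu\Big(\sum_\alpha X_\alpha^2\Big)+\Big\|\sum_\alpha X_\alpha\otimes X_\alpha\Big\|<0. \label{eq:crit}
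\end{equation}
Then $\lambda_*(m,\tau)=0$.
\end{lemma}

\begin{proof}
Let $\sharp$ reverse products and change the sign of every variable. Then $X^\sharp=-X$ for Lie polynomials, and $W_w^\sharp$ is $(-1)^{|w|}$ times the Wick polynomial of the reversed word.

For polynomials $p,q$ in $a_1,\dots,a_m$, identify $p\,a_0\,q^\sharp$ with $p\Omega\otimes q\Omega$. Since $W_wa_0W_{w'}=W_{w0w'}$, this lists the Wick coefficients up to order and sign. The map $[X,\cdot\,]$ becomes $X\otimes1+1\otimes X$. With $Q=\sum X_\alpha^2$, the map $\mathcal L$ becomes
\[
\widehat{\mathcal L}=Q\otimes1+1\otimes Q+2\sum_\alpha X_\alpha\otimes X_\alpha,
\]
and Eq.~\eqref{eq:crit} gives $\nu(\widehat{\mathcal L})<0$.

Weighting words of total length $n$ by $r^n$ replaces $\ell_j$ by $r\ell_j$ and $\ell_j^*$ by $\ell_j^*/r$. This changes $\widehat{\mathcal L}$ continuously in norm, so $\nu$ stays negative for some $r>1$. The Wick coefficients of $e^{s\mathcal L}a_0$ therefore tend to zero in this weighted $\ell^2$ norm as $s\to\infty$. By Eq.~\eqref{eq:haag}, $\|e^{s\mathcal L}a_0\|\to0$. Now apply Lemma~\ref{L:pulse}.
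\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b)]
Take $X_{ij}=[a_i,a_j]=W_{ij}-W_{ji}$ for $1\le i<j\le m$. By Eq.~\eqref{eq:prod},
\[
\sum_{i<j}X_{ij}^2=-m(m-1)\tau^2-(m-1)\tau\sum_iW_{ii}+\sum_{i\ne j}(W_{ijij}-W_{ijji}).
\]
The coefficients of the last sum have $\ell^2$ norm $\sqrt{2m(m-1)}$, and so do those of $\sum X_{ij}\otimes X_{ij}$. Put $\kappa=m\tau^2$. By Eq.~\eqref{eq:haag}, with $\beta_2\le3$ and $\beta_4\le5$, the left side of Eq.~\eqref{eq:crit} is at most
\[
(m-1)\Big(-\kappa+3\sqrt\kappa+14\sqrt{2m/(m-1)}\Big).
\]
If $\kappa\ge40$, then $m\ge41$ and $\kappa-3\sqrt\kappa>21$, while the last term in the bracket is below $20.1$.
\end{proof}

\section{The Sharp Number of Drivers}

To prove Theorem~\ref{T3}(c), we must satisfy Eq.~\eqref{eq:crit} when $m\tau^2$ is barely above one. We do so in a simpler algebra that describes the limit
\[
m\to\infty,\qquad\tau\sqrt m\to\theta,
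\]
where $\theta$ is a fixed real number with $\theta^2>1$.

\subsection{Diagrams for Many Drivers}

Take an infinite supply of formal letters, and let $J$ be a finite set of them. A \emph{diagram} with open letters $J$ is a word in which each letter of $J$ occurs once and each other letter occurs twice or not at all. Words that differ by a renaming of the repeated letters are identified. Repeated letters will stand for summation indices.

Let $\A_J$ be the real Banach space of series of such diagrams with
\[
\|x\|=\sum_n\|x_n\|_2<\infty.
\]
Here $x_n$ is the part of length $n$, and $\|\cdot\|_2$ is the $\ell^2$ norm of the coefficients. Let $\varphi(x)$ be the coefficient of the empty diagram $1$. It vanishes when $J\ne\emptyset$.

To multiply diagrams, give their repeated letters fresh names and apply Eq.~\eqref{eq:prod} with $\theta$ in place of $\tau$. Writing $\langle w\rangle$ for the diagram of a word, this is
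\[
\langle ug\rangle\langle hv\rangle=\langle ughv\rangle+\theta\delta_{gh}\langle u\rangle\langle v\rangle.
\]
We only form products in which each letter is open in at most two factors. They are associative because polynomial multiplication is.

The product $\A_J\times\A_{J'}\to\A_{J\triangle J'}$ is bounded. Indeed, at most $|J\cap J'|$ contractions occur. Once their number and the two lengths are fixed, at most $|J\cap J'|!$ pairs of diagrams give the same result. In $\A_\emptyset$ there are no contractions, so it is a Banach algebra on which $\varphi$ is multiplicative.

A \emph{formal Lie polynomial} in $\A_J$ is a finite real combination of letters and their iterated commutators. In each term, the letters of $J$ occur once and all others twice or not at all. Let $\g_J$ be the closure of these elements, so that $[\g_J,\g_{J'}]\subset\g_{J\triangle J'}$. For $X\in\A_J$ with $J\ne\emptyset$, and a new letter $b$, put
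\[
\rho(X)=\sum_{n,n'}\|X_n\,b\,X_{n'}\|_2.
\]
This function is continuous on $\A_J$.

\begin{lemma}\label{L:transfer}
Suppose that $J\ne\emptyset$ and that $X\in\g_J$ satisfies $\|X^2+1\|+\rho(X)<1$. Then $\lambda_*(m,\tau)=0$ eventually along any sequence with $m\to\infty$ and $\tau\sqrt m\to\theta$.
\end{lemma}

\begin{proof}
By continuity, we may take $X$ to be a formal Lie polynomial. For $\alpha:J\to\{1,\dots,m\}$, define a Lie polynomial $X_\alpha$ as follows. Replace each open letter $h$ by $m^{-1/4}a_{\alpha(h)}$. Replace both occurrences of each repeated letter by $m^{-1/4}a_i$ and sum over $1\le i\le m$, with a separate index for each such letter.

In $\sum X_\alpha^2$ and $\sum X_\alpha a_0X_\alpha$, every index occurs twice and carries a factor $m^{-1/2}$. Expand both expressions using Eq.~\eqref{eq:prod}. Group the terms according to which indices are equal and which contractions occur. The number of groups is bounded independently of $m$.

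Consider a value shared by $j$ indices in one group. If it remains in the word, it contributes a factor at most $m^{-j/2}m^{1/2}$ to the $\ell^2$ norm of the coefficients. If it is entirely contracted, it contributes at most $m^{-j/2}|\tau|^jm$. Both factors are bounded for $j=1$ and tend to zero for $j\ge2$. Only groups with distinct indices therefore survive.

These groups reproduce the diagram expansions of $X^2$ and $XbX$. Each contraction contributes $m^{-1/2}\tau(m-O(1))\to\theta$. A diagram with $k$ repeated letters becomes $m^{-k/2}$ times the sum of its injective labelings. These coefficient vectors are orthogonal, and their norms tend to one.

Finally, $\sum X_\alpha\otimes X_\alpha$ has the same Wick coefficients as $\sum X_\alpha a_0X_\alpha$. Since $\beta_n\to1$, Eq.~\eqref{eq:haag} gives
\[
\limsup\Big(\Big\|1+\sum X_\alpha^2\Big\|+\Big\|\sum X_\alpha\otimes X_\alpha\Big\|\Big)\le\|X^2+1\|+\rho(X)<1.
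\]
This implies Eq.~\eqref{eq:crit}.
\end{proof}

Call $Y\in\A_\emptyset$ \emph{realizable} if there is a sequence of elements $X\in\g_J$, with $J\ne\emptyset$ allowed to vary, along which
\[
X^2\to-Y,\qquad\rho(X)\to0.
\]
The set $\mathcal P$ of realizable elements is closed and stable under multiplication by positive numbers. Let $\mathcal V$ be its closed linear span. By Lemma~\ref{L:transfer}, our goal is to show that $1\in\mathcal P$.

We will use two rules of calculation. Suppose that $y$ has no open letter in common with $X$. For $k\ge1$, the product $X_ny_kX_{n'}$ is obtained from $X_nbX_{n'}$ by substituting $y_k$ for $b$. Therefore
\begin{equation}
\|XyX-\varphi(y)X^2\|\le\rho(X)\|y\|. \label{eq:sand}
\end{equation}
Now let $X$ run through a sequence realizing $Y$, with its open letters renamed to avoid those of fixed elements $u,y,v$. Equation~\eqref{eq:sand} gives the first rule,
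\begin{equation}
uXyXv\longrightarrow-\varphi(y)\,uYv. \label{eq:rule}
\end{equation}
The limit is zero if $y$ has an open letter.

The second rule concerns a fixed finite sum $\sum u_iXv_i$ whose terms have the same open letters, where each $u_i,v_i$ is a new letter or lies in $\A_\emptyset$. It states that
\begin{equation}
\rho\Big(\sum_iu_iXv_i\Big)\le K\rho(X)\longrightarrow0. \label{eq:rho}
\end{equation}
Indeed, $u_iXv_i\,b\,u_jXv_j$ is obtained from $XbX$ by inserting fixed series at the two ends and next to $b$, and no contraction occurs.

\subsection{A First Realizable Element}

\begin{lemma}\label{L:seed}
There is $Y\in\mathcal P$ with $\varphi(Y)=1$.
\end{lemma}

\begin{proof}
Let $n$ be even. Identify the span of the orderings of $n$ letters with the real group algebra of the symmetric group. The multilinear Lie polynomials form a subspace of dimension $(n-1)!$ \cite{Reutenauer}. It is invariant under relabeling, that is, under left multiplication.

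The orthogonal projection onto this subspace is therefore right multiplication by a Lie polynomial $X=\sum_\pi c(\pi)\pi$. Self-adjointness, idempotence and the trace of the projection give
\[
c(\pi^{-1})=c(\pi),\qquad c*c=c,\qquad\sum_\pi c(\pi)^2=c(\mathrm{id})=1/n.
\]
Since $n$ is even, reversing all words sends $X$ to $-X$. Hence $\varphi(X^2)=-\theta^n/n$.

The diagram consisting of $\pi$, then $b$, then the reversal of $\pi'$ is determined by $\pi^{-1}\pi'$, and determines it. The coefficients of $XbX$ are thus those of $-c*c=-c$, so $\rho(X)=n^{-1/2}$. After rescaling $X$ and taking $n$ large, we have
\[
\varphi(X^2)=-1,\qquad\rho(X)=\sqrt n\,|\theta|^{-n}<1/4.
\]

We now iterate. Put $Y=-X^2$, let $\tilde X$ be a copy of $X$ in fresh letters, and set $X_+=[X,\tilde X]/\sqrt2$. Since repeated letters may be renamed,
\[
X_+^2=X\tilde XX\tilde X+XYX.
\]
The first product interleaves two copies of $XbX$, with $b$ omitted and without contraction. Its norm is therefore at most $\rho(X)^2$. The same reasoning applies to the four terms of $X_+bX_+$. With $Y_+=-X_+^2$, Eq.~\eqref{eq:sand} gives
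\[
\rho(X_+)\le2\rho(X)^2,\qquad\|Y_+-Y\|\le\rho(X)\|Y\|+\rho(X)^2,\qquad\varphi(Y_+)=1.
\]
Under iteration, $\rho$ at least halves at each step. The elements $Y$ thus stay bounded and converge, and their limit has the required properties.
\end{proof}

\subsection{Reaching the Identity}

For $Y\in\A_\emptyset$ and a new letter $h$, define $\eta(Y)=\theta^{-1}hYh\in\A_\emptyset$. This is a bounded linear map.

\begin{lemma}\label{L:descent}
Let $\mathcal Q\subset\A_\emptyset$ be closed and contain an element with $\varphi=1$. Suppose that $Y\in\mathcal Q$ implies $\eta(Y)\in\mathcal Q$ and $Ye^{p(Y)}\in\mathcal Q$ for every real polynomial $p$. Then $1\in\mathcal Q$.
\end{lemma}

\begin{proof}
Let $Y=\sum Y_w\langle w\rangle\in\mathcal Q$ have $\varphi(Y)=1$. Then
\[
\eta(Y)=1+\zeta,\qquad\zeta=\theta^{-1}\sum_wY_w\langle hwh\rangle,\qquad y:=\|\zeta\|_2^2=\theta^{-2}\|Y\|_2^2.
\]
A concatenation of diagrams of the form $\langle hwh\rangle$ determines its factors. Hence the powers $\zeta^k$ are mutually orthogonal, and
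\[
\|(\zeta^k)_n\|_2^2=y^kq^{*k}(n),\qquad q(n)=\|\zeta_n\|_2^2/y,
\]
where $*$ denotes convolution.

Given $\delta>0$, write $q=q_1+q_2$, where $q_1$ is the restriction of $q$ to $[0,L]$ and $\sum_n\sqrt{q_2(n)}\le\delta$. The binomial expansion and the Cauchy--Schwarz inequality give
\[
\|\zeta^k\|\le y^{k/2}\sqrt{Lk+1}\,(1+\delta)^k.
\]
The spectral radius of $\zeta$ is therefore at most $\sqrt y$.

For real $s$ with $s^2y<1$, it follows that $\ln(1+s\zeta)$ is a limit of real polynomials in $\eta(Y)$. Thus $\mathcal Q$ contains $Y_s=(1+\zeta)(1+s\zeta)^{-1}$. By orthogonality,
\[
\varphi(Y_s)=1,\qquad\|Y_s\|_2^2=1+\frac{(1-s)^2y}{1-s^2y}.
\]
If $y<1$, the choice $s=1$ finishes the proof. If $y\ge1$, then $\|Y_s\|_2^2\to y=\theta^{-2}\|Y\|_2^2$ as $s\uparrow1/y$.

Let $\gamma\ge1$ be the infimum of $\|Y\|_2^2$ over $Y\in\mathcal Q$ with $\varphi(Y)=1$. If the case $y<1$ never occurred, we would have $\gamma\le\theta^{-2}\gamma$. This contradicts $\theta^2>1$.
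\end{proof}

\begin{lemma}\label{L:unit}
The identity is realizable.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{L:descent} twice, first to $\mathcal V$ and then to $\mathcal P$. Throughout, $g$ and $h$ are distinct new letters.

\emph{Step 1: new Lie elements.} Let $Z\in\g_J$ with $J\ne\emptyset$, and let $X$ realize $Y$. Expanding the commutators and using Eq.~\eqref{eq:rule} gives
\[
-[X,[X,Z]]\to YZ+ZY,\qquad[[g,X],[[h,X],Z]]\to gYhZ+ZhYg.
\]
The limits are linear and continuous in $Y$. Hence, for every $Y\in\mathcal V$,
\begin{equation}
YZ+ZY\in\g_J,\qquad gYhZ+ZhYg\in\g_{J\cup\{g,h\}}. \label{eq:new}
\end{equation}
Exponentiating the first operation shows that $e^YZe^Y\in\g_J$.

If $X$ realizes $Y'$, then $(e^YXe^Y)^2\to-e^{2\varphi(Y)}e^YY'e^Y$. Together with Eq.~\eqref{eq:rho}, this proves
\begin{equation}
e^YY'e^Y\in\mathcal P\qquad(Y\in\mathcal V,\ Y'\in\mathcal P). \label{eq:cong}
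\end{equation}

\emph{Step 2: $1\in\mathcal V$.} Replace $Y$ by $sY$ in Eq.~\eqref{eq:cong} and differentiate at $s=0$. By linearity and continuity, $YY'+Y'Y\in\mathcal V$ for all $Y,Y'\in\mathcal V$. Thus $\mathcal V$ contains all positive powers of each of its elements $Y$, and hence contains $Ye^{p(Y)}$.

If $X$ realizes $Y$, then $[h,X]^2\to hYh+\theta Y$, because $\varphi(h^2)=\theta$. By Eq.~\eqref{eq:rho}, the negative of this limit is realizable. It follows that $\eta(\mathcal V)\subset\mathcal V$. Lemmas~\ref{L:seed} and \ref{L:descent} now give $1\in\mathcal V$.

\emph{Step 3: $1\in\mathcal P$.} Taking $Y=1$ in Eq.~\eqref{eq:new} shows that
\[
gZh+hZg=ghZ+Zhg-[g,[h,Z]]\in\g_{J\cup\{g,h\}}.
\]
If $X$ realizes $Y$, then Eq.~\eqref{eq:rule} gives
\[
(gXh+hXg)^2\to-\theta\,gYg-\theta\,hYh=-2\theta^2\eta(Y).
\]
With Eq.~\eqref{eq:rho}, this proves $\eta(\mathcal P)\subset\mathcal P$ for either sign of $\theta$.

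For $Y\in\mathcal P$ and a real polynomial $p$, Step~2 gives $p(Y)/2\in\mathcal V$. Equation~\eqref{eq:cong} then gives $Ye^{p(Y)}\in\mathcal P$. Lemmas~\ref{L:seed} and \ref{L:descent} yield $1\in\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(c)]
Part (a) gives $m_c\ge\tau^{-2}-1$. Fix $\kappa>1$ and put $m=\lceil\kappa/\tau^2\rceil$. As $\tau\to0^\pm$, we have $\tau\sqrt m\to\pm\sqrt\kappa$. Lemmas~\ref{L:transfer} and \ref{L:unit} give $m_c\le\lceil\kappa/\tau^2\rceil$ for all sufficiently small $|\tau|>0$. Since $\kappa>1$ was arbitrary, $\tau^2m_c\to1$.
\end{proof}

\section{Discussion}

The three classical architectures respond to forcing in different ways. Random communities cannot be rescued by any number of drivers. Competition-mutualism communities cannot be rescued by one driver, but can be by two. Predator-prey communities are rescued by one fast sinusoid. By Eq.~\eqref{eq:floor}, however, no single driver lowers their threshold from $1-2/\pi\approx0.363$ to less than $0.205$. For both structured architectures, complete rescue needs between $2$ and $99$ drivers.

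These results also bear on the ordering of architectures proposed in Ref.~\cite{NC}. For a sinusoid, let $M(\varepsilon)$ be the time average of $\sqrt{1+\varepsilon^2\cos^2\omega t}$. At every frequency our bounds give
\[
\lambda_{\rm PP}\le(1-2/\pi)M(\varepsilon),\qquad1\le\lambda_{\rm random}\le M(\varepsilon),\qquad\lambda_{\rm CM}\ge1+2/\pi.
\]
Since $M(\varepsilon)\le\sqrt{1+\varepsilon^2/2}$, the ordering $\lambda_{\rm PP}<\lambda_{\rm random}<\lambda_{\rm CM}$ holds at all frequencies when $|\varepsilon|\le1.8$. It fails for general forcing. With enough drivers, $\lambda_{\rm CM}$ can be arbitrarily small while $\lambda_{\rm random}\ge1$.

The results have three limitations. First, the waveforms used for complete rescue are strong, fast and coordinated, and we give no bound on their amplitude. They show what the linear model permits and are not proposed as models of natural seasons. Second, we determine $m_c$ exactly only to leading order as $\tau\to0$.

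Third, the rescue statements bound the Lyapunov exponent of the finite community, whereas the obstructions concern uniform stability. For $d<\lambda$, typical perturbations are amplified by factors that diverge with $S$. We do not prove that a Floquet multiplier then lies outside the unit circle at finite $S$. The analogous spectral lower bound was recently proved for polynomials in GUE matrices \cite{Collins}, but that result does not cover our propagators.

\section{Conclusion}

In the linear random-matrix model, reciprocal correlation and the number of drivers decide whether periodic forcing can improve stability uniformly in community size. For uncorrelated interactions, May's bound survives every periodic forcing of zero mean. For any nonzero correlation, finitely many suitably timed drivers remove the bound. As the correlation tends to zero, the number of drivers needed is asymptotic to $1/\tau^2$.

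\begin{thebibliography}{99}
\bibitem{May} R. M. May, Nature \textbf{238}, 413 (1972).
\bibitem{AT} S. Allesina and S. Tang, Nature \textbf{483}, 205 (2012).
\bibitem{Sommers} H.-J. Sommers, A. Crisanti, H. Sompolinsky, and Y. Stein, Phys. Rev. Lett. \textbf{60}, 1895 (1988).
\bibitem{NC} S. Nag Chowdhury, Periodic environmental forcing shapes the stability of complex ecological networks, arXiv:2608.14081 (2026).
\bibitem{Ferraro} F. Ferraro, C. Grilletta, A. Maritan, S. Suweis, and S. Azaele, Will a time-varying complex system be stable?, arXiv:2603.28464 (2026).
\bibitem{Meerkov} S. M. Meerkov, IEEE Trans. Autom. Control \textbf{25}, 755 (1980).
\bibitem{ACW} L. Arnold, H. Crauel, and V. Wihstutz, SIAM J. Control Optim. \textbf{21}, 451 (1983).
\bibitem{CDI} H. Crauel, T. Damm, and A. Ilchmann, J. Differential Equations \textbf{234}, 412 (2007).
\bibitem{VDN} D. V. Voiculescu, K. J. Dykema, and A. Nica, \emph{Free Random Variables} (AMS, Providence, 1992).
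\bibitem{CT} T. Cass and W. F. Turner, Free probability, path developments and signature kernels as universal scaling limits, arXiv:2402.12311 (2024).
\bibitem{Haagerup} U. Haagerup, Invent. Math. \textbf{50}, 279 (1979).
\bibitem{Bozejko} M. Bo\.zejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{2}, 203 (1999).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. \textbf{234}, 419 (2023); arXiv:2108.06312.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, Ann. of Math. \textbf{162}, 711 (2005).
\bibitem{BvH} T. Brailovskaya and R. van Handel, Geom. Funct. Anal. \textbf{34}, 1734 (2024); arXiv:2201.05142.
\bibitem{DP} K. R. Davidson and D. R. Pitts, Proc. London Math. Soc. \textbf{78}, 401 (1999).
\bibitem{VKL} L. Viola, E. Knill, and S. Lloyd, Phys. Rev. Lett. \textbf{82}, 2417 (1999).
\bibitem{Powers} R. T. Powers, Duke Math. J. \textbf{42}, 151 (1975).
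\bibitem{Reutenauer} C. Reutenauer, \emph{Free Lie Algebras} (Oxford University Press, 1993).
\bibitem{Collins} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, and P. Zhong, Brown measures and spectral convergence for arbitrary GUE polynomials, arXiv:2611.12785 (2026).
\end{thebibliography}

\end{document}
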